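# An exact convergence condition, uniform in the Lipschitz constant, for the trust-region secant method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the secant method with a trust region, under a Lipschitz condition with constant $K$ and a center-Lipschitz condition with constant $K_0$ on a sufficiently large ball. A step is accepted if the residual, preconditioned by the first divided difference, falls in norm by at least a fraction $\mu\in(0,1)$ of the predicted amount. The length of the first accepted step bounds all later radii. Let $d$ and $\eta$ bound the distance between the initial points and the length of the first secant step. We prove that convergence to a solution is guaranteed in all Banach spaces and for all finite $K$ if and only if
$$K_0d+\sqrt{2(3-\mu)K_0\eta}\leqslant 1 .$$
The R-order is then at least $(1+\sqrt5)/2$. As $\mu\to1$, the condition tends to the one under which a solution is guaranteed to exist. Necessity is proved by finite systems in the maximum norm, whose dimension and constant $K$ depend on the data. The same condition is exact for the trust-region Newton method.

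*Keywords:* secant method; trust region; semilocal convergence; center-Lipschitz condition; Banach space; necessary and sufficient condition

*MSC 2020:* 65J15, 65H10, 47J25, 49M15

## 1. Introduction

Throughout, $\mathcal X$ and $\mathcal Y$ are Banach spaces, $\mathcal D\subseteq\mathcal X$ is open and convex, and $U(x,r)$ is the open ball of radius $r$ about $x$. Given a Fréchet-differentiable operator $F\colon\mathcal D\to\mathcal Y$, we want to solve
$$F(x)=0. \tag{1.1}$$
Starting from $x_{-1},x_0\in\mathcal D$, the secant method computes
$$x_{k+1}=x_k-\delta F(x_{k-1},x_k)^{-1}F(x_k), \tag{1.2}$$
where the bounded linear operator $\delta F(x,y)$ approximates $F'$. Two examples are the mean value and the midpoint approximation,
$$\delta F(x,y)=\int_0^1F'(x+t(y-x))\,\mathrm dt\qquad\text{and}\qquad \delta F(x,y)=F'\Big(\frac{x+y}2\Big). \tag{1.3}$$

A semilocal theorem decides from data at the initial points that a solution exists and that the iteration finds it. We use the hypotheses of Argyros and Hilout [4, Definition 2.10]:

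$(\mathcal H_1)$ $\|x_0-x_{-1}\|\leqslant d$, the operator $A=\delta F(x_{-1},x_0)$ has a bounded inverse, and $\|A^{-1}F(x_0)\|\leqslant\eta$;

$(\mathcal H_2)$ $\|A^{-1}(\delta F(x,y)-F'(z))\|\leqslant K(\|x-z\|+\|y-z\|)$ for all $x,y,z\in\mathcal D$;

$(\mathcal H_3)$ $\|A^{-1}(\delta F(x,y)-F'(x_0))\|\leqslant K_0(\|x-x_0\|+\|y-x_0\|)$ for all $x,y\in\mathcal D$.

The classical convergence condition for (1.2) is
$$Kd+2\sqrt{K\eta}\leqslant1; \tag{1.4}$$
see [15], [16]. Since $K/K_0$ can be arbitrarily large, a series of works [1]–[4] tries to move the weight in (1.4) from $K$ to $K_0$. The most that can be hoped for is
$$K_0d+2\sqrt{K_0\eta}\leqslant1. \tag{1.5}$$
Under (1.5), on a suitable ball, the fixed slope iteration $x\mapsto x-A^{-1}F(x)$ converges to a solution, though in general not superlinearly [12, Chapter XVIII], [8]. Without (1.5) there may be no solution.

The conditions of [4, Lemma 2.1] remain far from (1.5) when $K$ is large, because they imply $K\eta<1$. Conditions free of $K$ are known for Newton's method. With $d=0$ and $L_0=2K_0$, the best one known to us is Dubin's $L_0\eta\leqslant3-2\sqrt2\approx0.172$ [7], which follows work of Gutiérrez and Hernández [11]. In this notation (1.5) reads $L_0\eta\leqslant1/2$.

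In their introduction, the authors of [4] point out that practical codes do not use (1.2) as it stands, since a trust region gives much better global behavior. They do not analyze that method. The usual theory of trust regions for equations [5], [9], [10], [13], [17] shows that limit points are stationary for the norm of the residual, and that they are solutions if the derivative is invertible there. It does not tell from the initial data whether this case occurs. For damped Newton methods, Polyak and Tremba [14] give conditions at the initial point in terms of the full Lipschitz constant.

We determine what a trust region guarantees under $(\mathcal H_1)$–$(\mathcal H_3)$ when no bound on $K$ is available. The method (Definition 2.4) accepts a step if $\|A^{-1}F\|$ falls by at least $\mu$ times the predicted amount. The first radius is arbitrary, and the length of the first accepted step bounds all later radii. None of $K,K_0,\eta,d$ is used by the method. Suppose that $\mathcal D$ contains a suitable ball. We prove that all runs converge to a solution, in all Banach spaces and for all finite $K$, **if and only if**
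$$K_0d+\sqrt{2(3-\mu)K_0\eta}\leqslant1. \tag{1.6}$$
This has three consequences.

* All data that satisfy (1.5) strictly are covered by a suitable $\mu$ that does not depend on $K$, and the order $(1+\sqrt5)/2$ is kept.
* For the trust-region Newton method with a Lipschitz derivative, the exact condition is $L_0\eta\leqslant1/(3-\mu)$.
* The gain comes from the trust region. The plain iteration (1.2) can cycle on data that satisfy (1.6) for every $\mu$.

Exactness refers to the whole class. We do not claim that (1.6) is necessary for a fixed $K$, in a fixed dimension, or in Hilbert space.

The proof does not majorize the individual steps. It shows that the residual must fall by a definite amount along any path of accepted steps, while $(\mathcal H_3)$ keeps the residual large near the sphere on which $F'$ may first become singular. Under (1.6) these two bounds prevent the iterates from reaching that sphere. Bounding the length of a path by the decrease of the residual is a familiar device [9], [14], and so is the use of a preconditioned residual [6].

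Section 2 proves that (1.6) is sufficient and Section 3 that it is necessary. Examples follow in Section 4.

## 2. Semilocal convergence analysis

We begin with two lemmas on scalar functions. Fix $\mu\in(0,1)$, write $a_+=\max\{a,0\}$, and set
$$\nu=3-\mu,\qquad \tau=\frac{1-\mu}{3-\mu},\qquad q(t)=\max\{1-3t,\ \mu(1-t)_+\},$$
$$P(t)=t-\frac{t^2}2,\qquad Q(t)=\int_0^tq(u)\,\mathrm du,\qquad S=P+Q\qquad(t\geqslant0).$$
The function $q$ is non-increasing. It equals $1-3t$ for $t\leqslant\tau$ and $\mu(1-t)_+$ for $t\geqslant\tau$. On $[0,1]$ we have
$$q(t)=\mu(1-t)+\nu(\tau-t)_+=1-3t+\nu(t-\tau)_+. \tag{2.1}$$

**Lemma 2.1.** *The function $S$ is strictly increasing on $[0,1]$, and $S(1)=2/\nu$. Moreover,*
$$S(1)-S(t)\leqslant(1-t)^2\ \ (0\leqslant t\leqslant1),\qquad S(1)-S(t)=\tfrac12(t-1)^2\ \ (t\geqslant1). \tag{2.2}$$
*For $0<h\leqslant1/\nu$, the solution of $S(\varrho)=2h$ in $(0,1]$ is*
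$$\varrho=\begin{cases}\frac12\big(1-\sqrt{1-4h}\big)&\text{if } h\leqslant2(1-\mu)/\nu^2,\\[2pt] 1-2\sqrt{(1/\nu-h)/(1+\mu)}&\text{otherwise.}\end{cases} \tag{2.3}$$

*Proof.* On $[0,1)$ we have $0<S'(t)\leqslant2(1-t)$, and $Q$ is constant on $[1,\infty)$. This gives the monotonicity and (2.2). By (2.1), $S(1)=\frac12(1+\mu+\nu\tau^2)=2/\nu$. Finally, $S(t)=2t(1-t)$ on $[0,\tau]$ and $S(t)=2/\nu-\frac12(1+\mu)(1-t)^2$ on $[\tau,1]$, which gives (2.3). □

**Lemma 2.2.** *Let $t\geqslant0$ and $l>0$ satisfy $(1-t)l\leqslant1/\nu$, and set*
$$e(t,l)=\max\Big\{\mu(1-t)_+l,\ (1-3t)l-\frac{l^2}2\Big\}-\int_t^{t+l}q(u)\,\mathrm du .$$

(i) *If $\tau\notin(t,t+l)$ or $\mu\geqslant1/10$, then $e(t,l)\geqslant0$.*

(ii) *In all cases $e(t,l)\geqslant-l^2/24$.*

(iii) *If $t=0$, then $e(t,l)\geqslant5l^2/16$.*

*Proof.* If $t+l\leqslant\tau$, the second entry of the maximum gives $e\geqslant l^2$. If $t\geqslant\tau$, the first entry equals $q(t)l$, so $e\geqslant0$.

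It remains to treat $t<\tau<t+l$. Here $1-t>2/\nu$, so $l<1/2$ and $t+l<1$. Put $\theta=(\tau-t)/l\in(0,1)$. Integrating the two expressions in (2.1), we obtain
$$\frac{2e(t,l)}{l^2}=\max\{\mu-\nu\theta^2,\ 2-\nu(1-\theta)^2\}\geqslant\mu-\frac1{4\nu}. \tag{2.4}$$
The inequality holds because the first entry decreases in $\theta$, the second increases, and they agree at $\theta=1/(2\nu)$. The right-hand side increases with $\mu$. It equals $-1/12$ at $\mu=0$ and is positive at $\mu=1/10$. This proves (i) and (ii).

For $\mu\geqslant3/4$ the right-hand side of (2.4) is at least $5/8$, which gives (iii). If $\mu\leqslant3/4$ and $t=0$, then $\theta=\tau/l\geqslant\nu\tau=1-\mu$. The second entry in (2.4) is therefore at least $2-(3-\mu)\mu^2\geqslant47/64>5/8$. □

We now specify the problems and the method. The constants $K,K_0,\eta$ are positive and $d\geqslant0$.

**Definition 2.3.** The class $\mathcal C(K,K_0,\eta,d)$ consists of the triplets $(F,x_{-1},x_0)$, each with its spaces, its domain $\mathcal D$ and its approximation $\delta F$, that satisfy $(\mathcal H_1)$–$(\mathcal H_3)$.

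Taking $x=y=z$ in $(\mathcal H_2)$ shows that $\delta F(x,x)=F'(x)$. Hence $F'$ is Lipschitz continuous.

**Definition 2.4** (trust-region secant method). Let $\Delta_0>0$ and $0<\underline\Delta\leqslant\overline\Delta$, and put $y_0=x_{-1}$ and $\phi(x)=\|A^{-1}F(x)\|$. For $k=0,1,\dots$, stop if $F(x_k)=0$. Otherwise set $B_k=A^{-1}\delta F(y_k,x_k)$ and proceed as follows.

$(\mathcal T_1)$ Choose $s_k$ with $\|s_k\|\leqslant\Delta_k$ and
$$\operatorname{pred}_k:=\phi(x_k)-\|A^{-1}F(x_k)+B_ks_k\|\geqslant\min\Big\{\phi(x_k),\frac{\Delta_k}{\|B_k^{-1}\|}\Big\}. \tag{2.5}$$
Here $\|B_k^{-1}\|=\infty$ if $B_k$ is not invertible.

$(\mathcal T_2)$ The iteration is *successful* if $x_k+s_k\in\mathcal D$ and
$$\phi(x_k)-\phi(x_k+s_k)\geqslant\mu\operatorname{pred}_k>0 .$$
In this case put $x_{k+1}=x_k+s_k$ and $y_{k+1}=x_k$, and choose $\Delta_{k+1}$ with $\min\{\Delta_k,\underline\Delta\}\leqslant\Delta_{k+1}\leqslant\overline\Delta$.

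$(\mathcal T_3)$ Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/2$. Choose $y_{k+1}$ in the convex hull of $x_0,\dots,x_k$ with $\|y_{k+1}-x_k\|\leqslant\Delta_{k+1}$.

A *run* is a sequence produced by any such choices. A run that stops is regarded as convergent. In the *Newton variant* we always take $y_{k+1}=x_{k+1}$.

**Remark 2.5.** (a) The secant step, shortened to length $\Delta_k$ if it is longer, satisfies (2.5). Hence so does every minimizer of $\|A^{-1}F(x_k)+B_ks\|$ over $\|s\|\leqslant\Delta_k$.

(b) To exclude long jumps we use one of the following two safeguards.

$(\mathcal S_1)$ $\overline\Delta$ does not exceed the length of the first accepted step.

$(\mathcal S_2)$ $\mu\geqslant1/10$, and an iteration is also declared unsuccessful if $\|x_k+s_k-x_0\|\geqslant(1-K_0d)/(2K_0)$.

The numbers $\underline\Delta$ and $\overline\Delta$ are not used before the first success and can be fixed at that moment. Thus $(\mathcal S_1)$ needs no information about the problem. Under $(\mathcal S_2)$, the number $\overline\Delta$ is arbitrary.

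**Theorem 2.6.** *Let $(F,x_{-1},x_0)\in\mathcal C(K,K_0,\eta,d)$ and let* (1.6) *hold. Set*
$$c=1-K_0d,\qquad R=\frac c{2K_0},\qquad h=\frac{2K_0\eta}{c^2},$$
*so that $c>0$ and $h\leqslant1/\nu$. Suppose that $U(x_0,\varrho R)\subseteq\mathcal D$, with $\varrho$ given by* (2.3).

*Then every run of the method, or of its Newton variant, that obeys $(\mathcal S_1)$ or $(\mathcal S_2)$ stays in $U(x_0,\varrho R)$ and converges to a solution $x^\star$ of* (1.1). *This is the only solution in $\mathcal D\cap U(x_0,R)$, and*
$$\|x^\star-x_0\|\leqslant\big(1-\sqrt{1-2h}\big)R,\qquad \|x_k-x^\star\|\leqslant\frac{2\|A^{-1}F(x_k)\|}{c\sqrt{1-2h}}\quad(k\geqslant0). \tag{2.6}$$
*If the run does not stop, then from some index on it consists of accepted full secant (respectively Newton) steps, and its R-order is at least $(1+\sqrt5)/2$.*

*Proof.* **Step 1: normalization.** Set $G(x)=(cR)^{-1}A^{-1}F(x_0+Rx)$, and let $\delta G$ be $c^{-1}A^{-1}\delta F$ at the corresponding points. Divide all steps and radii by $R$. The rules of Definition 2.4 keep their form, with $x_0=0$, $\phi=\|G\|$, $B_k=\delta G(y_k,x_k)$ and $B_0=I/c$.

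Put $J=G'(0)$ and $\kappa=K/K_0$. The hypotheses become $\|G(0)\|\leqslant h$ and
$$\|\delta G(x,y)-J\|\leqslant\frac{\|x\|+\|y\|}2,\qquad \|\delta G(x,y)-G'(z)\|\leqslant\frac\kappa2(\|x-z\|+\|y-z\|). \tag{2.7}$$
Moreover, $\|I-cJ\|\leqslant K_0d=1-c$, so $J$ is invertible and $\|J^{-1}\|\leqslant1$. Integrating $\|G'(x)-J\|\leqslant\|x\|$ along a segment gives
$$\|G(x)-G(y)\|\geqslant\Big(1-\frac{\|x\|+\|y\|}2\Big)\|x-y\|. \tag{2.8}$$
In particular, on the whole domain,
$$\phi(x)\geqslant P(\|x\|)-h. \tag{2.9}$$

**Step 2: one iteration.** Suppose that $\|x_j\|\leqslant r<1$ for $0\leqslant j\leqslant k$, and write $l=\|s_k\|$. We claim that
$$\|B_k^{-1}\|\leqslant\frac1{1-r},\qquad \operatorname{pred}_k\geqslant\frac l{\|B_k^{-1}\|}\geqslant(1-r)l, \tag{2.10}$$
and that, if $x_k+s_k$ is in the domain,
$$\phi(x_k)-\phi(x_k+s_k)\geqslant(1-3r)l-\frac{l^2}2. \tag{2.11}$$

For $k\geqslant1$ we have $\|y_k\|\leqslant r$, so $\|B_k-J\|\leqslant r$ and the bound on $B_k^{-1}$ follows. For $k=0$ we have $\|B_0^{-1}\|=c\leqslant1$. By (2.5), either $\operatorname{pred}_k\geqslant\Delta_k/\|B_k^{-1}\|$, or $\operatorname{pred}_k=\phi(x_k)$ and $s_k=-B_k^{-1}G(x_k)$. Both cases give (2.10).

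Next,
$$\|G(x_k+s_k)-G(x_k)-B_ks_k\|\leqslant\big(\|B_k-J\|+\|x_k\|\big)l+\frac{l^2}2 .$$
For $k\geqslant1$ the bracket is at most $2r$, and (2.11) follows from (2.10). For $k=0$ the bracket is at most $1/c-1$, while $\operatorname{pred}_0\geqslant l/c$. So (2.11) holds in this case too.

**Step 3: the iterates stay in the ball.** Let $z_0=0,z_1,z_2,\dots$ be the successive distinct iterates. Put $l_n=\|z_{n+1}-z_n\|$, $t_0=0$ and $t_{n+1}=t_n+l_n$. We prove by induction that $\|z_n\|<1$.

Suppose this holds for $z_0,\dots,z_n$ and that $z_{n+1}$ exists. For $i\leqslant n$, apply Step 2 with $r=\max_{j\leqslant i}\|z_j\|$, and note that $r\leqslant t_i$. A predicted decrease is at most $h$, so (2.10) gives $(1-t_i)l_i\leqslant1/\nu$. The acceptance test, (2.10) and (2.11) give
$$\phi(z_i)-\phi(z_{i+1})\geqslant\max\Big\{\mu(1-t_i)_+l_i,\ (1-3t_i)l_i-\frac{l_i^2}2\Big\}=Q(t_{i+1})-Q(t_i)+e(t_i,l_i).$$

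By Lemma 2.2, $e(0,l_0)\geqslant5l_0^2/16$. Under $(\mathcal S_2)$ no later term $e(t_i,l_i)$ is negative. Under $(\mathcal S_1)$ at most one is negative, since the intervals $(t_i,t_{i+1})$ are disjoint, and that term is at least $-l_0^2/24$. Since $5/16-1/24>1/4$, summation yields
$$\phi(z_j)\leqslant h-Q(t_j)-\frac{l_0^2}4\qquad(1\leqslant j\leqslant n+1).$$
We combine this with (2.9) and with $Q(t_j)\geqslant Q(\|z_j\|)$ to obtain
$$S(\|z_j\|)\leqslant2h-\frac{l_0^2}4\leqslant S(1)-\frac{l_0^2}4\qquad(1\leqslant j\leqslant n+1). \tag{2.12}$$

Assume that $\|z_{n+1}\|\geqslant1$. Safeguard $(\mathcal S_2)$ excludes this directly, so let $(\mathcal S_1)$ hold. We have $n\geqslant1$, because $l_0\leqslant1/\nu<1$. By (2.12) and (2.2),
$$\|z_n\|\leqslant1-\frac{l_0}2,\qquad \|z_{n+1}\|\geqslant1+\frac{l_0}{\sqrt2}.$$
Hence $l_n>l_0\geqslant\overline\Delta$, which is impossible. This completes the induction.

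By (2.12) and Lemma 2.1, there is $r<\varrho$ with $\|x_k\|\leqslant r$ for all $k\geqslant0$. If no step is ever accepted, take $r=0$.

**Step 4: convergence.** Suppose the run does not stop. Put $\sigma=1-r$ and
$$\lambda=\min\Big\{\Delta_0,\ \underline\Delta,\ \frac{\varrho-r}2,\ \frac{(1-\mu)\sigma}\kappa\Big\}.$$
By (2.7), whenever the trial point is in the domain,
$$\|G(x_k+s_k)-G(x_k)-B_ks_k\|\leqslant\frac\kappa2\big(\|y_k-x_k\|+\|s_k\|\big)\|s_k\|. \tag{2.13}$$
If $\|s_k\|\leqslant\lambda$ and $\|y_k-x_k\|\leqslant\lambda$, then the trial point lies in $U(0,\varrho)$, and by (2.10) the right-hand side of (2.13) is at most $(1-\mu)\operatorname{pred}_k$. Also $\operatorname{pred}_k>0$ by (2.5). Such an iteration is therefore successful.

Suppose that $\Delta_k<\lambda$. Then $k\geqslant1$ and $\|y_k-x_k\|\leqslant\Delta_k$. After an unsuccessful iteration this is part of $(\mathcal T_3)$. After a successful one it holds because $\Delta_k<\underline\Delta$ forces $\Delta_{k-1}\leqslant\Delta_k$. Thus iteration $k$ is successful. By induction, $\Delta_k\geqslant\lambda/2$ for all $k$.

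Consequently there are infinitely many successful iterations. Each lowers $\phi$ by at least $\mu\min\{\phi(x_k),\sigma\lambda/2\}$, so $\phi(x_k)\to0$. By (2.10), the total length of the accepted steps is at most $h/(\mu\sigma)$. Hence $x_k\to x^\star$ with $\|x^\star\|\leqslant r$ and $G(x^\star)=0$.

Choose a successful index $k_0$ with $\phi(x_{k_0})\leqslant\sigma\lambda/2$. For $k\geqslant k_0$ we have $\|s_k\|\leqslant\phi(x_k)/\sigma\leqslant\lambda$, so by induction all these iterations are successful. For them (2.5) forces $s_k=-B_k^{-1}G(x_k)$. Now (2.13) gives
$$\phi(x_{k+1})\leqslant\kappa\sigma^{-2}\phi(x_k)\phi(x_{k-1})\qquad(k>k_0).$$
Thus the residuals have R-order at least $(1+\sqrt5)/2$.

Finally, whether or not the run stops, (2.8) gives uniqueness in the unit ball, and (2.9) gives $\|x^\star\|\leqslant1-\sqrt{1-2h}$. Inserting this and $\|x_k\|<1$ in (2.8), we get $\phi(x_k)\geqslant\frac12\sqrt{1-2h}\,\|x_k-x^\star\|$. In the original variables these are the bounds (2.6). The second one transfers the R-order from the residuals to the iterates. □

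**Corollary 2.7.** *Let $K\geqslant K_0$.*

(i) *If $K_0d+2\sqrt{K_0\eta}<1$, then* (1.6) *holds for every $\mu\in(0,1)$ with $\mu\geqslant3-1/h$, and such $\mu$ exist.*

(ii) *If $K_0d+2\sqrt{K_0\eta}>1$, then $\mathcal C(K,K_0,\eta,d)$ contains an equation on $\mathcal D=\mathbb R$ with no solution.*

*Proof.* In (i) we have $h<1/2$. For (ii) we use the standard quadratic example. Let $d'=\min\{d,1/K_0\}$, $x_{-1}=-d'$, $x_0=0$ and $F(x)=\eta-(1-K_0d')x+K_0x^2$, with the ordinary divided difference. Then $A=-1$, the hypotheses hold, and the discriminant is negative. □

## 3. Necessity of the convergence condition

We write $\ell_\infty^N$ for $\mathbb R^N$ with the maximum norm. Superscripts denote coordinates, and $\mathbf 1=(1,\dots,1)$.

**Theorem 3.1.** *Let $K_0>0$, $\eta>0$, $d\geqslant0$ and $\mu\in(0,1)$ violate* (1.6). *Then there are an integer $N$, a map $F\colon\ell_\infty^N\to\ell_\infty^N$ and points $x_{-1},x_0$ such that the following holds for every sufficiently large ball $\mathcal D$ about $x_0$.*

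*For both approximations* (1.3), *the triplet belongs to $\mathcal C(K,K_0,\eta,d)$ with some finite $K$. In each of the cases below there is a run that obeys $(\mathcal S_1)$, in which every $s_k$ minimizes $\|A^{-1}F(x_k)+B_ks\|$ over $\|s\|\leqslant\Delta_k$, and for which $\inf_k\|F(x_k)\|>0$:*

(a) *the midpoint approximation, with the radius unchanged after each success;*

(b) *the Newton variant, with the same rule for the radius;*

(c) *the mean value approximation, with the radius set after successes to two fixed values in turn.*

*The failure occurs whichever minimizers are chosen.*

In the example, one coordinate carries the iterates away from $x_0$ as fast as possible. The others keep the residual as large as Section 2 permits. At each step one of them is used up in order to hold the predicted decrease at its lower bound (2.10).

*Proof.* **Step 1: reduction.** The class grows with $d$, so we may lower $d$ and assume that $K_0d<1$, with (1.6) still violated. Choose $K_1\in(0,K_0)$ such that (1.6) is also violated with $K_1$ in place of $K_0$. In this proof put
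$$\Lambda=\frac{K_0}{K_1}>1,\qquad c=1-K_1d,\qquad R=\frac c{2K_1},\qquad h=\frac{2K_1\eta}{c^2}.$$
Then $h>1/(3-\mu)$. Fix $\mu'\in(\mu,1)$ with $h>1/(3-\mu')$.

We shall construct $G(x)=x-h\mathbf 1-\Phi(x)$, where $\Phi$ has a locally Lipschitz derivative and
$$\Phi(0)=0,\qquad \|\Phi'(x)\|\leqslant\Lambda\|x\|,\qquad \Phi'(-t\mathbf 1)=-tI\quad(t\geqslant0). \tag{3.1}$$
Given such a map, let $F(x)=cR\,G(x/R)$, $x_0=0$ and $x_{-1}=-d\mathbf 1$. Both approximations (1.3) give $A=c(1+d/(2R))I=I$. Moreover, $\|F(0)\|=\eta$ and $\|F'(x)-F'(0)\|\leqslant2K_0\|x\|$. This proves $(\mathcal H_1)$ and $(\mathcal H_3)$. Hypothesis $(\mathcal H_2)$ holds when $2K$ is a Lipschitz constant of $F'$ on $\mathcal D$. As in Section 2, it is enough to follow the method for $G$.

**Step 2: the path and its residuals.** For an integer $m\geqslant2$ let $\Delta=1/m$, $M=17m$ and $t_n=n\Delta$. Take $N=M+1$ and number the coordinates $0,\dots,M$. For $0\leqslant n<M$ set
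$$\omega_n=\min\{(t_n-\Delta)_+,\,1-\Delta\},\qquad \sigma_n=1-\omega_n,$$
$$q_n=\max\{1-3\omega_n,\ \mu'\sigma_n\},\qquad a_n=\frac{\sigma_n-q_n}2 .$$
Then $\sigma_n\geqslant\Delta$, $0<q_n\leqslant\sigma_n$ and $0\leqslant a_n\leqslant\omega_n$.

Put $P_n=\Delta\sum_{i<n}\sigma_i$ and $Q_n=\Delta\sum_{i<n}q_i$. Since $|\omega_n-\min\{t_n,1\}|\leqslant\Delta$, Lemma 2.1 with $\mu'$ in place of $\mu$ shows that $P_M+Q_M\to2/(3-\mu')<2h$ as $m\to\infty$. Fix $m$ so large that
$$P_M+Q_M+2\Delta<2h,\qquad 2\Delta\leqslant ch. \tag{3.2}$$
The numbers $\phi_n=h-Q_n$ are then positive and strictly decreasing.

Define vectors $u_n$ and $v_n$ by
$$(u_n^j,v_n^j)=\begin{cases}(1,\ \omega_n)&\text{if } j\leqslant n,\\ (\sigma_n-a_n,\ a_n)&\text{if } j>n,\end{cases}$$
and let
$$z_0=0,\quad z_{n+1}=z_n+\Delta u_n,\qquad f_0=h\mathbf 1,\quad f_{n+1}=f_n-\Delta(u_n-v_n).$$
We have $\|u_n\|=1$, $\|v_n\|=\omega_n$ and $\|z_n\|=z_n^0=t_n$. The difference $u_n^j-v_n^j$ equals $\sigma_n$ for $j\leqslant n$ and $q_n$ for $j>n$. Hence $h-P_n\leqslant f_n^j\leqslant\phi_n$ for all $j$, and $f_n^j=\phi_n$ for $j\geqslant n$. Together with (3.2), this gives
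$$\|f_n\|=\phi_n\quad(n\leqslant M),\qquad \|f_n-\Delta\sigma_n\mathbf 1\|=\phi_n-\Delta\sigma_n\quad(n<M). \tag{3.3}$$

**Step 3: the linear models.** For $1\leqslant n<M$ and $\varepsilon>0$ define a matrix $T_n$ by
$$(T_nu)^j=\sigma_nu^j\quad(j<n),\qquad (T_nu)^j=u^j+a_nu^0\quad(j>n),$$
$$(T_nu)^n=(\sigma_n-n\varepsilon)u^n+\varepsilon\sum_{j<n}u^j-\varepsilon\sum_{j>n}\big((T_nu)^j-\sigma_nu^n\big). \tag{3.4}$$
Then $T_nu_n=\sigma_n\mathbf 1$. For $\varepsilon=0$ we would have $\|I-T_n\|=\omega_n$. So we can fix $\varepsilon\in(0,\Delta/M)$ such that, for all these $n$,
$$\|I-T_n\|<\omega_n+\frac\Delta2\leqslant\min\Big\{t_n-\frac\Delta2,\ 1\Big\}. \tag{3.5}$$
In particular, $T_n$ is invertible.

We claim that $s=\Delta u_n$ is the *only* minimizer of $\|f_n-T_ns\|$ over $\|s\|\leqslant\Delta$. By (3.3) its value is $\phi_n-\Delta\sigma_n$. Let $\|u\|\leqslant1$ and $\|f_n-\Delta T_nu\|\leqslant\phi_n-\Delta\sigma_n$. For $j\geqslant n$ we have $f_n^j=\phi_n$, and therefore
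$$(T_nu)^j\geqslant\sigma_n\geqslant\sigma_nu^n .$$
So the left-hand side of (3.4) is at least $\sigma_n$, and the right-hand side is at most $\sigma_n$. Equality forces $u^j=1$ for $j\leqslant n$ and $(T_nu)^j=\sigma_n$ for $j>n$. Thus $u=u_n$, as claimed.

**Step 4: a map with these residuals.** Choose a smooth function $\theta$ with compact support in $(0,1)$, with $0\leqslant\theta\leqslant1+\Delta$ and $\int_0^1\theta=1$. Define smooth curves $\bar z$ and $\bar f$ on $[0,\infty)$, constant on $[17,\infty)$, by $\bar z(0)=0$, $\bar f(0)=h\mathbf 1$ and
$$\bar z'(t)=\theta\Big(\frac{t-t_n}\Delta\Big)u_n,\qquad \bar f'(t)=-\theta\Big(\frac{t-t_n}\Delta\Big)(u_n-v_n)\qquad(t_n\leqslant t\leqslant t_{n+1}).$$
Then $\bar z(t_n)=z_n$, $\bar f(t_n)=f_n$ and $\|\bar z'\|\leqslant3/2$.

The curve $\gamma=\bar f+\bar z-h\mathbf 1$ vanishes on $[0,2\Delta]$ and satisfies $\|\gamma'\|\leqslant(1+\Delta)\omega_n$ on $[t_n,t_{n+1}]$. Hence $\|\gamma'(t)\|<\min\{t,1\}$ for $t>0$.

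Let $\chi\colon\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,10]$, $\chi=1$ on $[15,\infty)$ and $|\chi'|\leqslant1/4$. For $x^0\geqslant0$ put
$$\Phi_0(x)=\gamma(x^0)+\chi(x^0)\big(x-\bar z(x^0)\big).$$
If $0<x^0\leqslant10$, then $\|\Phi_0'(x)\|<x^0$. If $x^0\geqslant10$, then $\|\Phi_0'(x)\|\leqslant\frac72+\frac58\|x\|<\|x\|$. Therefore
$$\|\Phi_0'(x)\|<\|x\|\qquad(x^0>0). \tag{3.6}$$
The map $G_0(x)=x-h\mathbf 1-\Phi_0(x)$ satisfies
$$G_0(z_n)=-f_n\quad(0\leqslant n\leqslant M),\qquad G_0(x)=-\bar f(x^0)\quad(x^0\geqslant15). \tag{3.7}$$

To treat $x^0<0$ we use a standard logarithmic cutoff. For each $\xi\in(0,1)$ there is a smooth function $\zeta_\xi\colon[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\xi,\infty)$, and satisfies $r|\zeta_\xi'(r)|\leqslant\xi$. It exists because $\int_0^\xi \mathrm dr/r=\infty$.

Take $\xi$ with $1+6\xi\leqslant\Lambda$, and let $\psi(w)=w\,\zeta_\xi(|w|)$. For $x^0<0$ define
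$$\Phi_0^j(x)=(x^0)^2\Big(\frac12+\psi(w_j)\Big),\qquad w_j=\frac{x^j}{x^0}-1 .$$
Thus $\Phi_0^0=(x^0)^2/2$. For $j\geqslant1$, the only partial derivatives that can be nonzero are
$$\partial_j\Phi_0^j=x^0\psi'(w_j),\qquad \partial_0\Phi_0^j=x^0\big(1-\psi'(w_j)+2\psi(w_j)-w_j\psi'(w_j)\big).$$
We have $|\psi'|+|1-\psi'|\leqslant1+2\xi$, $|\psi|\leqslant\xi$ and $|w\psi'(w)|\leqslant2\xi$. Hence $\|\Phi_0'(x)\|\leqslant\Lambda|x^0|$. Since $\psi(0)=0$ and $\psi'(0)=1$, we also have $\Phi_0'(-t\mathbf 1)=-tI$.

The second derivatives of $\Phi_0$ are bounded on $\{x^0<0\}$, and $\Phi_0$ and $\Phi_0'$ tend to zero as $x^0\to0$. So $\Phi_0$ has a locally Lipschitz derivative on the whole space and satisfies (3.1).

**Step 5: prescribing the models.** For $1\leqslant n<M$, let $p$ be either of the points $z_n$ and $(z_{n-1}+z_n)/2$. Then $\|p\|=p^0\geqslant t_n-\Delta/2$. By (3.5) and (3.6), both $I-T_n$ and $\Phi_0'(p)$ have norm less than $\|p\|$.

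For each such $p$, add to $\Phi_0$ the term
$$\zeta_\xi(|x-p|_2)\,\big[\Phi_0(p)+(I-T_n)(x-p)-\Phi_0(x)\big],$$
where $|\cdot|_2$ is the Euclidean norm and $\xi$ is a new small number. Call the result $\Phi$. For small $\xi$ the supports of these terms are disjoint, lie in $\{x^0>0\}$ and do not contain $z_M$.

The square bracket is $O(|x-p|_2)$. Hence, on the support of the term at $p$,
$$\Phi=\Phi_0+O(\xi),\qquad \Phi'=(1-\zeta_\xi)\Phi_0'+\zeta_\xi(I-T_n)+O(\xi),$$
with constants that do not depend on $\xi$. Fix $\beta>0$ with
$$2\beta<\min\{\phi_M,\ \phi_{16m}-\phi_M\}.$$
For $\xi$ small enough, $\Phi$ satisfies (3.1), and the corresponding map $G$ has the following properties:

* $G(z_n)=-f_n$ for $0\leqslant n\leqslant M$;
* for $1\leqslant n<M$, the map $G$ is affine with derivative $T_n$ near $z_n$ and near $(z_{n-1}+z_n)/2$;
* $\|G(x)-G_0(x)\|\leqslant\beta$ for all $x$.

We take $\mathcal D$ so large that it contains $x_{-1}$ and, in the normalized variables, the ball $U(0,20)$.

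**Step 6: a trap.** The last coordinate $\bar f^M$ is non-increasing. It equals $\phi_{16m}$ at $t=16$ and $\phi_M$ for $t\geqslant17$. By (3.7),
$$\|G(x)\|>\phi_M+\beta\quad(15\leqslant x^0\leqslant16),\qquad \|G(x)\|\geqslant\phi_M-\beta>0\quad(x^0\geqslant15).$$
Suppose that a run reaches a point $x$ with
$$x^0>16,\qquad \|G(x)\|<\phi_M+\beta, \tag{3.8}$$
and that its later radii are at most $\Delta$. The residual never increases, so the run cannot enter the slab $15\leqslant x^0\leqslant16$. Its steps are too short to cross the slab. Its residual therefore stays at or above $\phi_M-\beta$. Condition (3.8) holds in a neighborhood of $z_M$, and it remains to reach that neighborhood.

**Step 7: the runs.** Take $\overline\Delta=\Delta$, and put $y_{k+1}=x_k$ after every unsuccessful iteration.

The first model is $I/c$. For $\Delta_0\in\{\Delta,2\Delta\}$, its unique minimizing step is $\Delta_0\mathbf 1$, by (3.2). This trial point is $z_1$ or $z_2$, and the ratio of actual to predicted decrease equals $c$.

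If $c\geqslant\mu$, take $\Delta_0=\Delta$, and the step is accepted. If $c<\mu$, take $\Delta_0=2\Delta$. The first step is then rejected, the model becomes $G'(0)=I$, and the step $\Delta\mathbf 1$ is accepted with ratio $1$. In both cases the first accepted step leads to $z_1$ and has length $\Delta$, so $(\mathcal S_1)$ holds.

In cases (a) and (b) take $\underline\Delta=\Delta$. When the run arrives at $z_n$ from $z_{n-1}$, with $1\leqslant n<M$, its model is $T_n$. By Step 3 the next step is $\Delta u_n$. It is accepted, because its ratio is $q_n/\sigma_n\geqslant\mu'>\mu$. Hence the run reaches $z_M$.

In case (c) take $\underline\Delta=\lambda$ for a small $\lambda>0$. After successive successes, set the radius to $\lambda,\Delta,\lambda,\Delta,\dots$. We show by induction on $n$ that an accepted step with radius $\Delta$ leads to a point $z_n(\lambda)$, where $z_n(\lambda)\to z_n$ as $\lambda\to0$, uniformly in the choice of minimizers. For $n=1$ we have $z_1(\lambda)=z_1$.

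Let $n<M$. For small $\lambda$, the ball of radius $2\lambda$ about $z_n(\lambda)$ lies in the region where $G$ is affine with derivative $T_n$. The iteration with radius $\lambda$ may be successful. If it is not, the model becomes $T_n$, which is invertible and exact in that ball, so the next iteration is successful.

After this success both nodes lie in the ball. The mean value model is therefore exactly $T_n$, and the radius is $\Delta$. As $\lambda\to0$, the current value of $G$ tends to $-f_n$. By compactness and the uniqueness in Step 3, all minimizing steps tend to $\Delta u_n$. Their ratios tend to $q_n/\sigma_n>\mu$. So the step is accepted for small $\lambda$, and it leads to a point $z_{n+1}(\lambda)\to z_{n+1}$.

For small $\lambda$, the point $z_M(\lambda)$ satisfies (3.8). By Step 6, the residuals are bounded away from zero in all three cases. □

Since the radius $\varrho R$ in Theorem 2.6 is at most $1/(2K_0)$, Theorems 2.6 and 3.1 combine to give the result announced in the introduction.

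**Corollary 3.2.** *Let $K_0>0$, $\eta>0$, $d\geqslant0$ and $\mu\in(0,1)$. The following statements are equivalent.*

(i) $K_0d+\sqrt{2(3-\mu)K_0\eta}\leqslant1$.

(ii) *For every finite $K$ and every triplet in $\mathcal C(K,K_0,\eta,d)$ with $U(x_0,1/(2K_0))\subseteq\mathcal D$, every run of the trust-region secant method that obeys $(\mathcal S_1)$ converges to a solution of* (1.1).

*The equivalence remains true if* (ii) *is restricted to the spaces $\ell_\infty^N$, to steps that minimize the model residual, and to either one of the approximations* (1.3). *It also holds for the Newton variant.*

If (1.5) holds and (1.6) does not, the equations of Theorem 3.1 have a solution and the method misses it.

## 4. Numerical examples

**Example 4.1.** Table 1 lists, rounded down, the largest admissible value $1/(3-\mu)$ of $h=2K_0\eta/(1-K_0d)^2$. For $d=0$ we have $h=L_0\eta$. The entries can then be compared with the bound $0.171\ldots$ of [7] for the undamped Newton method and with the solvability bound $0.5$.

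| $\mu$ | $\to0$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|---|---|
| largest $h$ | 0.333 | 0.344 | 0.363 | 0.400 | 0.444 | 0.476 | 0.500 |

Table 1.

The data of [4, Example 3.1(a)] are $K_0=0.845658$, $\eta=0.17895$ and $d=0.1677019$, with $K=0.97689$. They give $h\approx0.411$. Condition (1.6) holds for every $\mu\in[0.57,1)$, whatever the value of $K$. For $\mu=3/4$ it is enough that $\mathcal D\supseteq U(x_0,0.37)$. With the same $K_0,\eta,d$, the hypotheses of [4, Lemma 2.1] fail for all $K\geqslant1/\eta\approx5.59$.

**Example 4.2** (the trust region is needed). Let $\mathcal D=(-2,2)$, $x_{-1}=x_0=0$ and
$$F(x)=x-\frac13-\int_0^xg(t)\,\mathrm dt .$$
Here $g$ is smooth, $|g(t)|\leqslant|t|$, and $g$ has the mean values and midpoint values listed in Table 2.

| interval | mean value of $g$ | $g$ at the midpoint |
|---|---|---|
| $[0,\,1/3]$ | $1/8$ | $0$ |
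| $[1/3,\,3/8]$ | $1/3$ | $1/3$ |
| $[3/8,\,19/48]$ | $-1/3$ | $1/3$ |

Table 2.

Such a function exists, with support inside the three open intervals, because in each row both entries are smaller in modulus than the midpoint of the interval. With the midpoint approximation, the hypotheses hold with $K_0=1/2$, $\eta=1/3$, $d=0$ and some finite $K$. Condition (1.6) holds for every $\mu\in(0,1)$, so Theorem 2.6 applies.

Now consider the plain iteration (1.2). We have
$$F(0)=-\frac13,\qquad F\Big(\frac13\Big)=-\frac1{24},\qquad F\Big(\frac38\Big)=-\frac1{72},\qquad F\Big(\frac{19}{48}\Big)=\frac1{72}.$$
The values of $\delta F$ on the three intervals are $1$, $2/3$ and $2/3$. The iterates are therefore
$$0,\ \ \frac13,\ \ \frac38,\ \ \frac{19}{48},\ \ \frac38,\ \ \frac{19}{48},\ \ \dots,$$
and they do not converge.

## Conclusion

For the trust-region secant method of Definition 2.4 with safeguard $(\mathcal S_1)$, condition (1.6) is the weakest convergence condition that is valid in all Banach spaces and for all Lipschitz constants. It arises from the classical condition (1.4) by replacing $K$ with $K_0$ and the factor $2$ with $\sqrt{2(3-\mu)}$. The acceptance parameter alone accounts for the gap between guaranteed convergence and guaranteed solvability, and this gap closes as $\mu\to1$.

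We have not determined the exact thresholds for a fixed ratio $K/K_0$, for Hilbert spaces, or for the mean value approximation with a radius that never increases. Condition (1.6) is sufficient in each of these settings.
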